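\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\hh}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the exact size of multiclass sample compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
David, Moran and Yehudayoff proved that every learnable multiclass class compresses samples of length $m$ to size roughly $\log m$. The worst-case size is now known to be $\Theta(d\log m)$, where $d$ is the DS dimension. This work determines the leading constant for every $d$.

We first show that a class of DS dimension $d$ and Natarajan dimension $n\le d$ has a sample compression scheme of size $(d+n+o(1))\log_2 m$, counting both examples and bits of side information.

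We then construct classes that require $(2d-o(1))\log_2 m$ examples, even when $m^{o(1)}$ bits are free. So the worst-case size at DS dimension $d$ is $(2d+o(1))\log_2 m$. For every pair $1\le n\le d$, the coefficient $d+n$ is within one of optimal.

The same arguments give the worst-case size in three related settings:
\begin{itemize}
\item $(2d+o(1))\log_2 m$ for agnostic multiclass compression.
\item $(2d+o(1))\log_2 m$ for partial concept classes of VC dimension $d$.
\item $(d+o(1))\log_2 m$ when the reconstruction may output short lists of labels.
\end{itemize}
\end{abstract}

\section{Introduction}

A sample compression scheme~\cite{LW} recovers all labels of a sample from a few of its examples and a few bits. This work asks exactly how much must be kept when all we know about the class is that it is learnable. Logarithms are in base two.

\paragraph{Multiclass categorization (Section~\ref{sec:upper}).}
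Building on boosting~\cite{Freund}, David, Moran and Yehudayoff~\cite{DMY} showed that a class that is weakly learnable from $d_0$ examples has a scheme of size $O(d_0\log m\cdot\log(d_0\log m))$. Learnability was later shown to be equivalent to finiteness of the DS dimension $d$~\cite{DS,BCDMY}. Classes with uniform convergence have schemes of bounded size~\cite{MY,DMY,Cai}, but in general the size must grow with $m$~\cite{AHHM,Pab24}. The best previous result is due to Pabbaraju~\cite{Pab26}: $O(d\log m)$ examples always suffice, and size $\Omega(d\log m)$ is sometimes necessary. The two constants are unspecified.

We prove that
\[
\text{the worst-case size at DS dimension $d$ is }\ (2d+o(1))\log m
\]
for every fixed $d\ge1$. The upper bound is in fact $(d+n+o(1))\log m$, where $n$ is the Natarajan dimension. The first $d\log m$ examples place every label in a short list and make partial progress on choosing from the lists. Another $n\log m$ examples complete the choice. Passing through lists is an idea of~\cite{BCDMY}. Here the two tasks must share their examples, since treating them separately would cost $(d+2n)\log m$.

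We apply the result to (i)~agnostic compression, (ii)~partial concept classes, and (iii)~compression to lists. We also record a bound $O(d\log(2+m/d))$, with a universal constant, on examples and bits together.

\paragraph{Lower bounds (Section~\ref{sec:lower}).}
The earlier lower bounds~\cite{AHHM,Pab24,Pab26} count the possible outputs of a scheme, and rely on counterexamples to the Alon--Saks--Seymour conjecture~\cite{PabASS}. We use structural Ramsey theory to make the reconstruction depend only on isomorphism types, and then test it on a random sample. This gives the exact constant, and it bounds the number of examples even in the presence of $m^{o(1)}$ bits. Ramsey theory was applied to compression for a three-valued loss in~\cite{DMY}, and to disambiguation of partial classes in~\cite{BKT}. Our random sample is modelled on the random tournaments of Erd\H{o}s~\cite{Erdos}.

\paragraph{Blocks.}
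Ordinary boosting extracts one weak hypothesis from each block of kept examples. We let the reconstruction inspect the behaviour of the class on the test point together with {\em every} $d$-tuple from a long block. The main lemma says that some block makes progress at the optimal rate. Its proof combines a fixed point, an entropy inequality and a Tur\'an-type theorem. A simpler relative is the logarithmic bound on dominating sets in digraphs of bounded independence number~\cite{HLNT}.

\section{Preliminaries}

\subsubsection*{Dimensions and learnability}

Let $\hh\subseteq\Y^\X$, where $\X$ and $\Y$ are arbitrary sets. A sample is a finite sequence of examples $(x,y)$. It is {\em realizable} if some $h\in\hh$ agrees with all of them. The loss is the zero/one loss.

A {\em pseudo-cube} of dimension $e$ is a finite nonempty set $P\subseteq\Y^e$ such that for all $p\in P$ and $i\le e$, some member of $P$ differs from $p$ in coordinate $i$ only. A {\em box} is a product of two-element sets. The {\em DS dimension} $d$ of $\hh$ is the largest $e$ for which the restriction of $\hh$ to some sequence of $e$ points contains a pseudo-cube. The {\em Natarajan dimension} $n$ is defined in the same way with boxes. We assume $1\le d<\infty$, so that $1\le n\le d$.

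We use two known results.

\begin{theorem}[{\cite[Corollary 1.1]{Pab26}, with $\eps=\delta=1/8$}]\label{t:learner}
A class of DS dimension $d$ has a deterministic learner $\A$ that uses $d_1=O(d)$ examples and has expected error at most $1/4$ on every realizable distribution.
\end{theorem}

\begin{theorem}[\cite{BCDMY}]\label{t:cube}
For every $e\ge1$ there is a pseudo-cube of dimension $e$ that has Natarajan dimension one when viewed as a class on $e$ points.
\end{theorem}

\subsubsection*{Compression schemes}

We use the model of~\cite{DMY}. The map $\kappa$ sends a sample $S$ to a subsequence $S'$, in its original order, and a bit string $\mathbf b$. The map $\rho$ sends $(S',\mathbf b)$ to a function $\X\to\Y$. The pair is a {\em sample compression scheme} for $\hh$ if $\rho(\kappa(S))$ agrees with every realizable $S$. Its {\em size} at $m$ is the maximum of $|S'|+|\mathbf b|$ over samples of length at most $m$.

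Some authors allow $S'$ to be reordered and to contain repetitions. For $O(\log m)$ kept examples this is worth $m^{o(1)}$ bits, so the leading constants proved below are valid in those models too.

\section{Multiclass categorization}\label{sec:upper}

Subsection~\ref{s:main} constructs the scheme, and Subsection~\ref{s:app} gives the applications.

\subsection{Learning implies compressing to size $(d+n)\log m$}\label{s:main}

\begin{theorem}[Learning implies compressing]\label{t:main}
Every class of DS dimension $d$ and Natarajan dimension $n$ has a sample compression scheme of size at most
\[
(d+n+o(1))\log m\le(2d+o(1))\log m .
\]
The $o(1)$ term tends to zero as $m\to\infty$, at a rate that depends only on $d$.
\end{theorem}

Fix a realizable sample $S$. We track what is still unknown about it using two kinds of {\em items}.
\begin{itemize}
\item An {\em open item} is an example $(x,y)$ of $S$. It stands for a label that has not been found.
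\item A {\em duel} is a tuple $(x,l^0,l^1,b)$, where $l^0\ne l^1$ are labels, $b\in\{0,1\}$, and $(x,l^b)$ is an example of $S$. It stands for an undecided choice. We call $b$ its {\em bit}.
\end{itemize}
The {\em table} of a tuple of items is the following pair $(I,R)$. The set $I$ consists of the positions that hold duels. The set $R$ consists of those $\beta\in\{0,1\}^I$ for which we get a realizable sample by labelling each duel $i$ with its label $l^{\beta_i}$, and each open item with its true label. The table is {\em full} if $R=\{0,1\}^I$. The table can be computed without the bits of the duels, and $R$ always contains the vector of these bits.

\begin{lemma}\label{l:guess}
No tuple of more than $n$ duels has a full table. Moreover, there is a rule that, given $d+1$ items and an open position, guesses the label at that position without reading it, with the following guarantee: if the table is full, then some open position is guessed correctly.
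\end{lemma}

\begin{proof}
The first claim is the definition of $n$. So consider $d+1$ items whose set $O$ of open positions is nonempty. Let $P\subseteq\Y^O$ be the set of labellings of the open positions that are realizable together with every $\beta\in\{0,1\}^I$. This set does not depend on the true labels at $O$. It contains no pseudo-cube, because the product of such a pseudo-cube with the box on $I$ would be a pseudo-cube of dimension $d+1$.

A {\em line} in direction $s\in O$ is specified by values for all coordinates other than $s$. Every finite nonempty $P'\subseteq P$ has a member that is the only point of $P'$ on one of its lines. Assign that line to it, remove it, and repeat. This assigns to the members of $P'$ distinct lines through them. Each point has finitely many lines, so by compactness there is such an assignment for all of $P$. Fix one.

To guess position $s$, take the line in direction $s$ given by the other open labels. Output coordinate $s$ of the point to which it is assigned, or a default label if there is none. If the table is full, then the true labelling lies in $P$, and the guess in the direction of its line is correct.
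\end{proof}

Let $D\in\{d,n\}$. A {\em block} is a sequence $T$ of $k$ items. An {\em insertion} of an item $j$ into $T$ is a $(D+1)$-tuple with $j$ in one position and entries of $T$ in the others, repetitions allowed. There are $\Lambda=(D+1)k^D$ insertions. When $D=d$, the block {\em finds} an open item $j$ if the label of $j$ is guessed correctly in some insertion. The {\em profile} of a duel is the sequence of tables of its insertions. Given $T$, the guesses can be computed at every $x\in\X$, and the profile can be computed for every triple $(x,l^0,l^1)$.

The next lemma is the main step. We prove it in Appendix~\ref{a:block}.

\begin{lemma}[Good blocks exist]\label{l:block}
For every $D\ge1$ and $\eta\in(0,1)$ there is $k_0=k_0(D,\eta)$ such that the following holds for all $k\ge k_0$. Let $\mu_1$ and $\mu_2$ be finitely supported distributions on open items and on duels, respectively. One of them may instead be the zero measure. Assume that $D=d$, or that $D=n$ and $\mu_1=0$. Then some block $T$ of $k$ items from their supports satisfies
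\begin{align}
\mu_1(\text{items that $T$ does not find})&\le 2^{-(1-\eta)k/D},\label{e:open}\\
B(T):=\sum_\tau 2\sqrt{\mu_2(\tau,0)\,\mu_2(\tau,1)}&\le 2^{-(1-\eta)k/(2D)}.\label{e:duel}
\end{align}
Here $\mu_2(\tau,b)$ is the mass of the duels with profile $\tau$ and bit $b$.
\end{lemma}

The scheme we build from blocks uses more bits than examples. The following lemma, proved in Appendix~\ref{a:bits}, makes the bits negligible.

\begin{lemma}\label{l:bits}
Suppose that a class of DS dimension $d$ has a scheme that keeps at most $K(m)=O(\log m)$ examples and uses $O(\log m\log\log m)$ bits. Then it has a scheme of size $K(m)+O(\sqrt{\log m}\,(\log\log m)^2)$. The last constant depends only on $d$ and on the constants in the assumption.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Fix $\eta\in(0,1/2)$ and put $\theta_D=2^{-(1-2\eta)k/(2D)}$. Choose $k$ so large that for all $1\le D\le d$ we have $k\ge k_0(D,\eta)$ and $3\cdot2^{-(1-\eta)k/(2D)}\le\theta_D$. Implicit constants in this proof depend only on $d$ and $\eta$.

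\paragraph{What the reconstruction maintains.}
Every $x\in\X$ has a list $L(x)$ of distinct labels, initially empty. For every $l^0$ that precedes $l^1$ in $L(x)$ there is a number $u(x,l^0,l^1)>0$. We say that $l^0$ {\em beats} $l^1$ if $u<1$, and that $l^1$ beats $l^0$ if $u>1$.

The current open items are the examples $(x,y)$ of $S$ with $y\notin L(x)$. The current duels are all duels $(x,l^0,l^1,b)$ in which $l^0$ precedes $l^1$ in $L(x)$. A duel has weight $u(x,l^0,l^1)$ if $b=0$, and the reciprocal weight if $b=1$. Let $\Phi$ be the total weight. If there are no open items and $\Phi<1$, then at every point of $S$ the true label beats all other labels in the list. The reconstruction outputs such a label wherever one exists.

\paragraph{One round.}
If there are no items, we are done. Otherwise take a block $T$ from Lemma~\ref{l:block}, with $\mu_1$ uniform on the open items and $\mu_2$ proportional to the weights. We update as in the confidence-rated boosting of Schapire and Singer~\cite{SS}. For each profile $\tau$, write $p_b=\mu_2(\tau,b)$. Let $e_\tau$ be an integer in $[-k,k]$ nearest to $\frac12\log(p_1/p_0)\in[-\infty,\infty]$, with $e_\tau=0$ if $p_0=p_1=0$. Then
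\[
p_02^{e_\tau}+p_12^{-e_\tau}\le 2\sqrt2\sqrt{p_0p_1}+2^{-k}(p_0+p_1).
\]
Indeed, if the optimal exponent lies in $[-k,k]$, then rounding loses a factor of at most $\sqrt2$. If it exceeds $k$, then $p_02^k\le\sqrt{p_0p_1}$, and the remaining case is symmetric.

Multiply every $u(x,l^0,l^1)$ by $2^{e_\tau}$, where $\tau$ is the profile of the triple. This multiplies $\Phi$ by at most $\sqrt2B(T)+2^{-k}\le\theta_D$.

\paragraph{First phase.}
Use $D=d$ and write $\theta=\theta_d$. At the end of round $t=1,2,\ldots$, append to each $L(x)$ those guesses of $T$ at $x$ that are not yet in it. Give every new pair the value $u=\theta^t$.

By~\eqref{e:open}, at most $m\theta^{2t}$ open items remain after round $t$. The round creates at most $m\Lambda$ duels with bit $0$, each of weight $\theta^t$. In a new duel with bit $1$ the true label is new, so its example was open when the round began. There are thus at most $m\theta^{2t-2}\cdot t\Lambda$ such duels, each of weight $\theta^{-t}$. Hence
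\[
\Phi_t\le\theta\Phi_{t-1}+2t\Lambda m\theta^{t-2},
\qquad\text{and so}\qquad
\Phi_t\le2t^2\Lambda m\theta^{t-2}.
\]
Stop at the first $t$ with $m\theta^{2t}<1$. Now no item is open and $\Phi=O(\sqrt m\log^2m)$. The blocks contain at most $\frac{d}{1-2\eta}\log m+k$ items.

\paragraph{Second phase.}
Use $D=n$ and leave the lists unchanged. Each round multiplies $\Phi$ by at most $\theta_n$. We therefore reach $\Phi<1$ with at most
\[
\frac{2n}{1-2\eta}\Bigl(\frac12\log m+O(\log\log m)\Bigr)
\]
further items.

\paragraph{Encoding.}
Keep the examples that underlie the items of all blocks. An item is described by its kind, the position of its example in the kept subsequence, and, for a duel, two positions in the current list $L(x)$. This takes $O(\log\log m)$ bits. The number of possible profiles is bounded in terms of $k$ and $d$, so the exponents take $O(1)$ bits per round. From this data the reconstruction replays the rounds in order.

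Lemma~\ref{l:bits} now gives a scheme of size $\frac{d+n}{1-2\eta}\log m+o(\log m)$. Finally, let $\kappa$ choose $\eta=1/i$ with $i\ge3$, prefix $i$ in unary, and use the $i$ that gives the smallest total size.
\end{proof}

The error term above depends on $d$. The next bound, proved in Appendix~\ref{a:uniform}, covers all $d$ and $m$. The number of examples in it is what boosting gives when stopped at error $d/m$ (compare~\cite[Theorem 4.6]{AHMW}). Its point is that no order on the kept examples has to be encoded.

\begin{theorem}\label{t:uniform}
Every class of DS dimension $d$ has a sample compression scheme of size $O(d\log(2+m/d))$, where the constant is universal.
\end{theorem}

\subsection{Applications}\label{s:app}

\subsubsection{Agnostic compression}

An agnostic scheme must, on every sample, make no more mistakes than the best member of $\hh$. As observed in~\cite{DMY}, one gets such a scheme by compressing a longest realizable subsequence. Conversely, an agnostic scheme is a sample compression scheme. By Theorems~\ref{t:main} and~\ref{t:lower}, the worst-case agnostic size at DS dimension $d$ is $(2d+o(1))\log m$.

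\subsubsection{Partial concept classes}\label{s:partial}

A partial class is a set of partial functions, and a sample is realizable if one of them is defined and correct on all of it~\cite{AHHM}. Following~\cite{Pab24}, {\em complete} each partial function $f$ by giving it a private label $*_f$ wherever it is undefined.

A pseudo-cube of dimension at least two in the completed class contains no private label. Indeed, a pattern with $*_f$ in one coordinate would have a neighbour in another direction, and both would be restrictions of the same function. So the completion of a partial binary class of VC dimension $d\ge1$ has DS dimension $d$, and Theorem~\ref{t:main} applies to it. The class of Theorem~\ref{t:lower} with $a=d$ is such a completion. The worst-case size for partial classes of VC dimension $d$ is therefore $(2d+o(1))\log m$.

\subsubsection{Compression to lists}

In a {\em list scheme}~\cite{BCDMY,HMW}, the reconstruction outputs a list of labels at each point. At the points of the sample, the list must contain the true label. This relaxation saves exactly a factor of two in the worst case.

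\begin{theorem}\label{t:list}
Every class of DS dimension $d$ has a list scheme of size $(d+o(1))\log m$, with lists of length $O(\log^2m)$. For some class of DS dimension $d$, every list scheme whose list length is bounded by a function of $m$ has size at least $(d-o(1))\log m$.
\end{theorem}

For the upper bound, stop after the first phase. The lists then have length $O(\log m)$ for fixed $\eta$, and the proof of Lemma~\ref{l:bits} applies to list schemes without change. Let $\eta$ tend to zero slowly enough. The lower bound is proved at the end of the next section.

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{t:lower}
Let $d\ge1$ and $0\le a\le d$ be integers. There is a countable class, of DS dimension at most $d$ and Natarajan dimension at most $\min\{a+1,d\}$, with the following properties.
\begin{enumerate}
\item Every sample compression scheme that uses $m^{o(1)}$ bits keeps at least $(d+a-o(1))\log m$ examples of some sample of length at most $m$.
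\item If $a=d$, then every sample compression scheme has size at least $\frac d2\log\lfloor m/d\rfloor$ for all $m\ge C_0d$, where $C_0$ is universal.
\end{enumerate}
\end{theorem}

The choice $a=d$ shows that the coefficient $2d$ in Theorem~\ref{t:main} is optimal. The choice $a=n-1$ shows that $d+n$ cannot be replaced by anything below $d+n-1$.

\subsection{The class}

Fix $g\ge1$ and put $M=dg$. The set $[d]\times[g]$ of {\em indices} consists of $d$ groups of size $g$. Call the first $a$ of them {\em binary groups} and the others {\em cube groups}. If $a<d$, let $P$ be a pseudo-cube from Theorem~\ref{t:cube} whose coordinates are the indices of all the cube groups. Let $Y_g$ be the finite set consisting of $0$, $1$ and the labels of $P$.

A {\em structure} is a finite linearly ordered set in which each point has an index and each pair of points has a {\em tag}. A tag consists of a pattern in $\{0,1\}^2$, a choice of the smaller or the larger point, and a label in $Y_g$. A labelling of some of the points is {\em legal} if the following hold.
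\begin{itemize}
\item The labelled points have distinct indices.
\item Points of binary groups get labels in $\{0,1\}$. Points of cube groups are labelled, according to their indices, by a single member of $P$.
\item Every labelled pair within one binary group avoids the pattern in its tag.
\item In every labelled pair within one cube group, the point chosen by the tag has the label in the tag.
\end{itemize}

We use the following form of the structural Ramsey theorem. It follows by applying the usual form once for each isomorphism type of substructure of $F$.

\begin{theorem}[\cite{NR,AH}]\label{t:NR}
For every structure $F$ and every $p$ there is a structure $X$ with the following property. For every colouring of the subsets of $X$ with $p$ colours, $X$ contains an induced copy of $F$ in which isomorphic subsets have the same colour.
\end{theorem}

Let $F_g$ contain a copy of every structure on $M$ points. Let $X_g$ be given by Theorem~\ref{t:NR} for $F_g$ and for the number of colours used in the next subsection, which depends only on $M$ and $|Y_g|$. The domain is the disjoint union of the sets $X_g$. The class consists of the completions, by private labels, of all legal labellings of all the $X_g$.

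Consider a pseudo-cube of dimension at least two in this class. By Subsection~\ref{s:partial} it has no private labels, so its patterns are legal labellings within one $X_g$. Its projection to any two coordinates is a pseudo-cube. These two points cannot lie in one binary group, where a pattern of $\{0,1\}^2$ is missing. They cannot lie in one cube group, where one of the two labels is fixed. So the DS dimension is at most $d$. By the choice of $P$, a box involves at most one point from the cube groups. So the Natarajan dimension is at most $a+1$.

\subsection{No smaller compression exists}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Fix a scheme $(\kappa,\rho)$ and put $g=\lfloor m/d\rfloor$. In both parts we may assume that the scheme uses at most $M$ bits on samples of length $M$.

\paragraph{Making the reconstruction canonical.}
Colour each set $W\subseteq X_g$ of at most $M$ points as follows. Choose the position of a test point in $W$, labels in $Y_g$ for the other points, and a string of at most $M$ bits. Apply $\rho$ to the other points, in increasing order, and record its value at the test point. Values outside $Y_g$ are recorded by one symbol. The colour of $W$ is the record of all these choices. Larger sets get one extra colour.

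Theorem~\ref{t:NR} gives a copy of $F_g$ on which $\rho$ follows a fixed rule. The prediction of this rule at an unkept point $x$ depends only on the bits, the kept labels, and the order, indices and tags on the kept points together with $x$.

\paragraph{A random sample.}
Take one point of each index, in lexicographic order. Label the binary groups by independent uniform bits and the cube groups by a uniform member of $P$. Given the labels, choose the tags independently.
\begin{itemize}
\item For a pair in one binary group, the pattern is obtained from the true labels by flipping both with probability $1/2$, only the first with probability $1/4$, and only the second with probability $1/4$.
\item For a pair in one cube group, the tag names a uniformly chosen point of the pair and its true label.
\end{itemize}
All other parts of tags take fixed default values. The labelling is legal, and every outcome has a copy inside our copy of $F_g$. So for every outcome there are a set $T$ of indices and a string $\mathbf b$, within the limits of the scheme, that {\em succeed}: the fixed rule is correct at all points outside $T$.

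Fix $T$ and $\mathbf b$, and condition on the labels of $T$ and the tags inside $T$. Consider a group that contains $t$ points of $T$.

\paragraph{Binary groups.}
The label of an unkept point $x$ and its tags to $T$ are independent of the corresponding data of all other unkept points in binary groups. Consider the observations in which all $t$ patterns disagree with the kept label, and exactly $\lfloor t/2\rfloor$ of them have the value $0$ at $x$. There are at least $2^t/(t+1)$ such observations. Under either label of $x$, each has probability at least $2^{-\lfloor t/2\rfloor}4^{-\lceil t/2\rceil}\ge2^{-(3t+1)/2}$. The rule is wrong for one of the two labels. So it errs at $x$ with probability at least
\begin{equation}\label{e:binary}
\frac{2^{-t/2}}{4(t+1)},
\end{equation}
independently for different $x$.

\paragraph{Cube groups.}
Condition also on which point each tag names. Let $U$ be the set of unkept points of the group that are named by none of their $t$ tags to kept points of the group. The predictions on $U$ are now fixed. Given all other coordinates, a coordinate of a uniform member of $P$ is uniform on at least two values. Exposing the labels of $U$ one at a time, all predictions on $U$ are correct with probability at most $2^{-|U|}$. Each unkept point of the group lies in $U$ independently with probability $2^{-t}$. The probability of success is therefore at most
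\begin{equation}\label{e:cube}
\E\,2^{-|U|}=(1-2^{-t-1})^{g-t}.
\end{equation}

\paragraph{The union bound.}
Suppose that at most $(1-\eta)(d+a)\log m$ examples are kept, for a fixed $\eta>0$. Since $d+a=2a+(d-a)$, every admissible $T$ has a binary group with $t\le2(1-\eta)\log m$ or a cube group with $t\le(1-\eta)\log m$. By~\eqref{e:binary} and~\eqref{e:cube}, each pair $(T,\mathbf b)$ succeeds with probability at most $\exp(-m^{\eta-o(1)})$. There are $\exp(m^{o(1)})$ pairs. This is a contradiction for all large $m$, and proves the first part.

For the second part, suppose that the size is at most $K=\frac d2\log g$. At least $d/2$ groups have $t\le\log g$. By~\eqref{e:binary}, each pair succeeds with probability $\exp(-\Omega(d\sqrt g/\log g))$. There are at most $2^{K+1}(eM/K)^K=\exp(O(d\log^2g))$ pairs. This is a contradiction once $g$ exceeds a universal constant.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:list}]
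Take $a=0$. For each $g$ and each $L\ge2$, carry out the construction with $P=[L]^{M}$, and take the union over all $(g,L)$. The bound on the DS dimension is unaffected. Given a scheme with lists of length at most $\ell$ on samples of length $M$, use the part with $L=2\ell$. Let the colours record the intersection of each list with $[L]$, treating lists longer than $\ell$ as empty. A fixed list contains a uniform label with probability at most $1/2$. So~\eqref{e:cube} and the union bound hold as before.
\end{proof}

\section{Discussion and further research}

For each fixed DS dimension, the worst-case size of a compression scheme is now known to first order. It does not depend on whether bits are counted, as long as there are $m^{o(1)}$ of them, or on whether the kept examples may be reordered.

Three questions are left open. When $n<d$, we locate the optimal coefficient only in the interval $[d+n-1,d+n]$. When $d$ grows with $m$, Theorems~\ref{t:uniform} and~\ref{t:lower} give the order $d\log(m/d)$ but not the constant. Finally, the proof of Lemma~\ref{l:block} needs very long blocks. A direct construction of good blocks might yield a useful second-order term.

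\appendix

\section{Good blocks exist}\label{a:block}

All random variables here take finitely many values. We write $\law(V\mid U)$ for a conditional law and $\KL$ for relative entropy in bits. Besides the chain rule, data processing and Pinsker's inequality, we use the standard inequalities
\begin{align}
\KL(\law(V_1,\ldots,V_N)\,\|\,\lambda^N)&\ge\textstyle\sum_i\KL(\law(V_i)\,\|\,\lambda),\label{e:super}\\
P(E)\log(1/Q(E))&\le\KL(P\,\|\,Q)+1.\label{e:event}
\end{align}

\subsection{Two tools}

The first tool says that conditioning on a few variables makes the next few almost independent. It is a version of the pinning argument of~\cite{Montanari,RT}.

\begin{lemma}\label{l:pin}
Let $c$ be fixed and let $k\to\infty$. Suppose that $V_1,\ldots,V_k$ are exchangeable given $U$, and that weights $w(U)\ge1$ and distributions $\lambda_U$ satisfy
\[
\E\bigl[w(U)\,\KL(\law(V_1,\ldots,V_k\mid U)\,\|\,\lambda_U^k)\bigr]\le(c+o(1))k.
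\]
Put $N=\lfloor k^{1/5}\rfloor$. For some $r\le\sqrt k$, the variable $W=(U,V_1,\ldots,V_r)$ and the law $Q=\law(V_{r+1}\mid W)$ satisfy
\[
\E[w(U)\,\KL(Q\,\|\,\lambda_U)]\le c+o(1),
\qquad
\E\,\KL(\law(V_{r+1},\ldots,V_{r+N}\mid W)\,\|\,Q^N)=o(1).
\]
\end{lemma}

\begin{proof}
Let $Q_r=\law(V_{r+1}\mid U,V_1,\ldots,V_r)$ and $h_r=\E[w(U)\KL(Q_r\|\lambda_U)]$. For $s\ge r$, exchangeability gives $\E[Q_s\mid U,V_1,\ldots,V_r]=Q_r$. Hence
\[
h_s-h_r=\E[w(U)\KL(Q_s\|Q_r)]\ge\E\,\KL(Q_s\|Q_r)\ge0.
\]
By the chain rule $\sum_{r<k}h_r\le(c+o(1))k$, so $h_r\le c+o(1)$ for all $r\le\sqrt k$. Some multiple $r$ of $N$ with $r+N\le\sqrt k$ therefore has $h_{r+N}-h_r=O(N/\sqrt k)$. For this $r$, the last divergence in the lemma equals
\[
\sum_{s=r}^{r+N-1}\E\,\KL(Q_s\|Q_r)=O(N^2/\sqrt k)=o(1).\qedhere
\]
\end{proof}

The second tool is a weighted form of the directed Tur\'an theorem~\cite{BH}.

\begin{lemma}\label{l:turan}
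For all $D\ge1$, $\gamma>0$ and $C\ge1$ there are $\xi,\zeta>0$ such that the following holds. Let $(\Omega,\Pi)$ be a finite probability space. Let $G:\Omega^2\to[0,C]$ satisfy $\E G\ge1-1/D+\gamma$ and
\[
\E[G\,1_{U\times V}]\le\Pi(U)\Pi(V)+\xi\qquad\text{for all }U,V\subseteq\Omega.
\]
Then $\E\prod_{0\le s<t\le D}G(v_t,v_s)\ge\zeta$. All expectations are over independent draws from $\Pi$.
\end{lemma}

\begin{proof}
We start with the argument of Caro and Wei. Take a loopless digraph with $L$ vertices and $e$ arcs. Order the vertices at random, and select each vertex that has an arc to every earlier vertex. The expected number selected is $\sum_v1/(L-\deg^+v)\ge L^2/(L^2-e)$. So if $e>(1-1/D)L^2$, there is a sequence of $D+1$ vertices, each with an arc to all earlier ones.

Next let $h:\Omega^2\to[0,1]$ have mean at least $1-1/D+\gamma/2$. Draw $L=\lceil4/\gamma\rceil$ independent points, and include arcs independently with the probabilities given by $h$. Then $\E[e/L^2]\ge1-1/D+\gamma/4$, so such a sequence exists with probability at least $\gamma/4$. By the union bound,
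\[
\E\prod_{s<t}h(v_t,v_s)\ge2\zeta,\qquad\text{where }\zeta:=\gamma/(8L^{D+1}).
\]

Put $p=\binom{D+1}2$ and $\eps=\zeta/(pC^{p-1})$. The weak regularity lemma~\cite{FK} gives a partition of $\Omega$ into at most $Z=Z(\eps,C)$ parts with the following property: the average $\bar G$ of $G$ over products of parts satisfies $|\E[(G-\bar G)1_{U\times V}]|\le\eps$ for all $U,V$. Take $\xi=\gamma/(2Z^2)$. Applying the hypothesis to products of parts gives $\E(\bar G-1)_+\le\gamma/2$. So the previous paragraph applies to $h=\min\{\bar G,1\}$, and $\E\prod\bar G(v_t,v_s)\ge2\zeta$.

Replace the $p$ factors $\bar G$ by $G$ one at a time. When all variables except $v_t,v_s$ are fixed, the other factors form a product of a nonnegative function of $v_t$ and one of $v_s$, bounded by $C^{p-1}$. So each replacement changes the expectation by at most $C^{p-1}\eps$, and the total change is at most $\zeta$.
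\end{proof}

\subsection{Proof of Lemma~\ref{l:block}}

Fix $D$ and $\eta$, and put $c=(1-\eta)/D$. Suppose that there are counterexamples for infinitely many $k$, possibly with different classes. Asymptotic notation refers to this sequence. We will find many tuples whose table omits some vector $\beta$. We will then change their bits to $\beta$, one at a time, without changing the table. This is impossible.

\paragraph{An ambiguous item for each block.}
Let $w(j)=1$ for open items and $w(j)=2$ for duels. For each block $T$ define a random pair of items $(J,J')$, and let $\mu_T$ be the law of $J$.

If $T$ violates~\eqref{e:open}, draw $J$ from $\mu_1$ conditioned on not being found, and put $J'=J$. Then $\KL(\mu_T\|\mu_1)\le ck$.

Otherwise $T$ violates~\eqref{e:duel}. Draw a profile $\tau$ with probability $2\sqrt{\mu_2(\tau,0)\mu_2(\tau,1)}/B(T)$, and a uniform bit $b$. Draw $J$ and $J'$ independently from $\mu_2$ conditioned on $(\tau,b)$ and on $(\tau,1-b)$, respectively. Then
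\[
\KL(\mu_T\|\mu_2)=\E\log\frac{\sqrt{\mu_2(\tau,0)\mu_2(\tau,1)}}{B(T)\,\mu_2(\tau,b)}=\log\frac1{B(T)}\le\frac{ck}2 .
\]
In both cases the law of $(J,J')$ is invariant under swapping $J$ with $J'$ and under permuting $T$.

\paragraph{A fixed point.}
The map $\nu\mapsto\sum_T\nu^k(T)\mu_T$ is a continuous map of the simplex of distributions on the items to itself. By Brouwer's theorem it has a fixed point $\nu$. Draw $T=(A_1,\ldots,A_k)\sim\nu^k$, and then draw $(J,J')$ as above. Both $J$ and $J'$ have law $\nu$. With $\mu=\mu_1+\mu_2$ we have
\begin{equation}\label{e:info}
\E\bigl[w(J)\KL(\law(T\mid J)\|\nu^k)\bigr]
=\E\Bigl[w(J)\log\frac{\mu_T(J)}{\mu(J)}\Bigr]+\E\Bigl[w(J)\log\frac{\mu(J)}{\nu(J)}\Bigr]\le ck+3.
\end{equation}
For the second term we used $\log x\le x$ and $\sum_jw(j)\mu(j)\le3$.

Split $T$ into $\lfloor k/D\rfloor$ disjoint groups of $D$ entries. By~\eqref{e:super}, \eqref{e:info} and symmetry, any $D$ distinct positions have bounded mutual information with $J'$:
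\begin{equation}\label{e:bounded}
\mathrm I(J';A_{i_1},\ldots,A_{i_D})\le\frac{ck+3}{\lfloor k/D\rfloor}=O(1).
\end{equation}

\paragraph{States.}
Apply Lemma~\ref{l:pin} to~\eqref{e:info}. Let $\sigma=(J,A_1,\ldots,A_r)$ be the resulting variable, and let $\pi$ be its law. Call its possible values {\em states}. The {\em item} of a state is its first coordinate. From now on we use only the next $N=\lfloor k^{1/5}\rfloor$ entries of $T$, and we renumber them $A_1,\ldots,A_N$. For a state $u$ and an item $j$ in the support of $\nu$, put
\[
q(u,j)=\Pr[A_1=j\mid\sigma=u]/\nu(j).
\]
A function of an item is applied to a state through its item. Let $\varphi(x)=x\log x-(x-1)\log e$, which is nonnegative. The first conclusion of Lemma~\ref{l:pin} reads
\begin{equation}\label{e:entropy}
\E_{u,v\sim\pi}\bigl[w(u)\,\varphi(q(u,v))\bigr]\le c+o(1).
\end{equation}
Using fresh randomness for each $i$, draw a state $\alpha_i$ from $\pi$ conditioned on having item $A_i$. The $\alpha_i$ are independent with law $\pi$, and $(\sigma,\alpha_i)$ has density $q$ with respect to $\pi\times\pi$. The second conclusion of Lemma~\ref{l:pin} gives
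\begin{equation}\label{e:product}
\E\,\KL\bigl(\law(\alpha_1,\ldots,\alpha_N\mid\sigma)\,\|\,\law(\alpha_1\mid\sigma)^N\bigr)=o(1).
\end{equation}

\paragraph{Marks.}
Put $\eps=\eta/(2D)$. Fix $\delta\in(0,\eps/2]$ with $\varphi(0)-\varphi(\delta)\le\eps$. Define the {\em mark} $M_i\in\{0,1\}$ to be $1$ exactly when both of the following hold:
\begin{itemize}
\item $q(\alpha_i,J)\ge\delta$;
\item if $A_i$ and $J$ are both duels, then also $q(\alpha_i,J')\ge\delta$.
\end{itemize}
We claim that
\begin{equation}\label{e:marks}
\Pr[M_i=1]\ge1-1/D+\eps-o(1).
\end{equation}
We have $\varphi(x)+\varphi(0)-x=2\varphi(x/2)\ge0$, and $\varphi$ decreases on $[0,1]$. By the choice of $\delta$, all $x,y\ge0$ therefore satisfy
\[
x\,1_{y<\delta}+y\,1_{x<\delta}\le\varphi(x)+\varphi(y)+\eps.
\]
Substitute $x=q(u,v)$ and $y=q(v,u)$, and integrate over a symmetric set $Z$ of pairs of states. This gives
\[
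\Pr[(\sigma,\alpha_i)\in Z,\ q(\alpha_i,J)<\delta]\le\E_{\pi\times\pi}[1_Z\,\varphi(q)]+\eps/2.
\]
Taking $Z$ to be all pairs bounds the probability that the first condition fails. Taking $Z$ to be the pairs of duels bounds the probability that the second fails, by the symmetry between $J$ and $J'$. The sum of the two bounds is at most $\E[w(u)\varphi(q(u,v))]+\eps$. So~\eqref{e:marks} follows from~\eqref{e:entropy}.

\paragraph{Refined states.}
The marks depend on $J'$, so they may be correlated given $\sigma$. We therefore condition a second time. Apply Lemma~\ref{l:pin} to $U=\sigma$ and the $N$ variables $V_i=(\alpha_i,M_i)$, with weight $1$. Take $\lambda_\sigma$ to be the product of $\law(\alpha_1\mid\sigma)$ and a uniform bit. By~\eqref{e:product}, the divergence in the hypothesis is at most $N+o(1)$.

We obtain $r'\le\sqrt N$ and a variable $\omega=(\sigma,V_1,\ldots,V_{r'})$. Let $\Pi$ be its law and $\Omega$ its support. A function of a state is applied to a member of $\Omega$ through its first coordinate. For $r'<i\le N$, use fresh randomness to draw $\omega_i$ from $\Pi$ conditioned on having first coordinate $\alpha_i$. The $\omega_i$ are independent with law $\Pi$. By Lemma~\ref{l:pin} and Pinsker's inequality:
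\begin{quote}
$(\star)$ Given $\omega$, the joint law of the pairs $(\omega_i,M_i)$ for $r'<i\le r'+D$ is within expected total variation distance $o(1)$ of the product of its marginals.
\end{quote}
For $u,v\in\Omega$ define
\[
G(u,v)=\frac{\Pr[\omega_N=v,\ M_N=1\mid\omega=u]}{\Pi(v)},
\qquad
q^+(u,v)=\frac{\Pr[\omega_N=v\mid\omega=u]}{\Pi(v)}.
\]
By exchangeability, any index $i>r'$ could replace $N$ here. We have $G\le q^+$, and by the definition of the marks,
\begin{equation}\label{e:reverse}
G(u,v)>0\quad\Longrightarrow\quad q(v,u)\ge\delta.
\end{equation}

The second conditioning barely changes $q$. Indeed, by~\eqref{e:super},
\begin{align*}
(N-r')\,\E\,\KL\bigl(\law(\alpha_N\mid\omega)\,\|\,\law(\alpha_N\mid\sigma)\bigr)
&\le\E\,\KL\bigl(\law(\alpha_{r'+1},\ldots,\alpha_N\mid\omega)\,\|\,\law(\alpha_N\mid\sigma)^{N-r'}\bigr)\\
&\le r'+o(1).
\end{align*}
For the last step, conditioning only on $\sigma,\alpha_1,\ldots,\alpha_{r'}$ gives $o(1)$ by~\eqref{e:product}, and conditioning on $r'$ more bits adds at most $r'$. Pinsker's inequality now gives
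\begin{equation}\label{e:close}
\E_{\Pi\times\Pi}|q^+-q|=o(1).
\end{equation}

\paragraph{Chains.}
We check the hypotheses of Lemma~\ref{l:turan}. The mean of $G$ is $\Pr[M_N=1]$, which is bounded below by~\eqref{e:marks}. Since the $\omega_i$ are independent, all $U,V\subseteq\Omega$ satisfy
\[
\E[G\,1_{U\times V}]\le\E\Bigl[1_U(\omega)\frac1{N-r'}\sum_{i>r'}1_V(\omega_i)\Bigr]\le\Pi(U)\Pi(V)+\frac1{\sqrt{N-r'}}.
\]
Since $\varphi(x)/x\to\infty$, equations~\eqref{e:entropy} and~\eqref{e:close} give a constant $C\ge1$ with $\E(G-C)_+\le\eps/4+o(1)$. So for large $k$, Lemma~\ref{l:turan} applies to $\min\{G,C\}$ with $\gamma=\eps/2$.

Call $(v_0,\ldots,v_D)\in\Omega^{D+1}$ a {\em chain} if $G(v_t,v_s)\ge\delta'$ for all $s<t$. The product in Lemma~\ref{l:turan} is $O(1)$ everywhere and $O(\delta')$ off the chains. We can therefore fix a constant $\delta'\in(0,\delta/2]$ for which
\begin{equation}\label{e:chains}
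\text{the $\Pi^{D+1}$-measure of the chains is bounded away from zero.}
\end{equation}

\paragraph{From independent tuples to insertions.}
For $0\le t\le D$, let $W^t$ be the tuple with $\omega$ in position $t$ and $\omega_{r'+1},\ldots,\omega_{r'+D}$ in the other positions, in order. Its items form an insertion of $J$ into $T$. Let $\mathcal M_t$ be the event that the entries in positions $s<t$ all have mark $1$.

Suppose that every tuple in a set $F\subseteq\Omega^{D+1}$ satisfies
\begin{equation}\label{e:hyp}
G(v_t,v_s)\ge\delta'\ \text{ for }s<t,\qquad q(v_t,v_s)\ge\delta\ \text{ for }s>t.
\end{equation}
By~\eqref{e:close}, all of $F$ except a part of measure $o(1)$ has $q^+(v_t,v_s)\ge\delta'$ for $s>t$. So by $(\star)$,
\begin{equation}\label{e:transfer}
\begin{split}
\Pr[W^t\in F,\ \mathcal M_t]
&=\E_{\Pi^{D+1}}\Bigl[1_F\prod_{s<t}G(v_t,v_s)\prod_{s>t}q^+(v_t,v_s)\Bigr]+o(1)\\
&\ge(\delta')^D\,\Pi^{D+1}(F)-o(1).
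\end{split}
\end{equation}

First let $F$ be the set of chains whose position $t$ is open and is guessed correctly. It satisfies~\eqref{e:hyp} by~\eqref{e:reverse}. The left side of~\eqref{e:transfer} is zero, because $T$ never finds $J$. So $F$ has measure $o(1)$, for each $t$. By Lemma~\ref{l:guess}, the chains with a full table have measure $o(1)$. In the case $D=n$ and $\mu_1=0$, there are no such chains at all.

The number of possible tables is bounded. By~\eqref{e:chains}, after passing to a subsequence, there is a table $(I,R)$ that is not full such that the chains with this table have measure bounded away from zero. Fix $\beta\in\{0,1\}^I\setminus R$.

\paragraph{Changing the bits.}
For $0\le t\le D+1$, let $E_t$ be the set of tuples in $\Omega^{D+1}$ that have table $(I,R)$ and satisfy:
\begin{enumerate}
\item[(a)] $G(v_i,v_s)\ge\delta'$ whenever $s<i<t$;
\item[(b)] $q(v_s,v_i)\ge\delta$ whenever $s<t\le i$ and $s\in I$;
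\item[(c)] the bit of $v_i$ is $\beta_i$ whenever $i\ge t$ and $i\in I$.
\end{enumerate}
The set $E_{D+1}$ consists of the chains with table $(I,R)$. The set $E_0$ is empty, since $R$ must contain the vector of true bits. We show by induction that every $E_t$ has measure $o(1)$, which is the desired contradiction.

Assume this for some $t\le D$, and let $F=E_{t+1}\setminus E_t$. By~\eqref{e:reverse}, every member of $E_{t+1}$ satisfies conditions (a) and (b) of $E_t$. So if $F$ is nonempty, then $t\in I$, and every member of $F$ has bit $1-\beta_t$ in position $t$. Conditions (a) and (b) of $E_{t+1}$ then show that $F$ satisfies~\eqref{e:hyp}.

Membership in $E_t$ depends on position $t$ only through its item. Let $\widetilde W$ be $W^t$ with the item $J'$ in position $t$. If $W^t\in F$ and $\mathcal M_t$ holds, then $\widetilde W\in E_t$, for the following reasons.
\begin{itemize}
\item The table is unchanged, because $J$ and $J'$ have the same profile.
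\item The bit in position $t$ is $\beta_t$, because $J$ and $J'$ have opposite bits.
\item For $s<t$ with $s\in I$, the mark gives $q(v_s,J')\ge\delta$.
\item The remaining conditions do not involve position $t$.
\end{itemize}
The entries of $\widetilde W$ outside position $t$ are independent with law $\Pi$, and $J'$ has law $\nu$. By~\eqref{e:bounded}, the law of $\widetilde W$ has relative entropy $O(1)$ with respect to the product of these laws. That product gives $E_t$ measure $o(1)$. So~\eqref{e:event} yields $\Pr[\widetilde W\in E_t]=o(1)$. By~\eqref{e:transfer}, the set $F$ has measure $o(1)$, and hence so does $E_{t+1}$. \qed

\section{Proof of Lemma~\ref{l:bits}}\label{a:bits}

Either the sample has a much shorter compression, by the method of Moran and Yehudayoff~\cite{MY}, or each of some additional examples can carry many bits.

Let $S$ be a realizable sample of length $m$, and put $r=\lceil\sqrt{\log m}\,\rceil$. Let $\mathcal W$ be the finite set of outputs of the learner $\A$ of Theorem~\ref{t:learner} on $d_1$-tuples of examples from $S$. For an example $z$ of $S$, let $\mathcal W_z$ be the set of members of $\mathcal W$ that are correct on $z$. One bit tells the reconstruction which of the following cases holds.

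\paragraph{The sets $\mathcal W_z$ shatter no $r$ members of $\mathcal W$.}
For every distribution on $S$, some member of $\mathcal W$ has error at most $1/4$. By the minimax theorem, some distribution on $\mathcal W$ gives every $\mathcal W_z$ mass at least $3/4$. The family $\{\mathcal W_z\}$ has VC dimension less than $r$. By the VC theorem~\cite{VC}, a multiset of $O(r)$ members of $\mathcal W$ approximates all these masses within $1/8$. Its majority vote is correct on $S$. The vote is described by $O(r)$ examples and $O(r\log r)$ bits.

\paragraph{The sets $\mathcal W_z$ shatter some $h_1,\ldots,h_r$.}
Every string of $r$ bits then equals $(1_{h_i(x)=y})_{i\le r}$ for some example $(x,y)$ of $S$. Let $(S',\mathbf b)$ be the output of the given scheme. Cut $\mathbf b$ into pieces of length $r$, padding the last one. Keep $S'$, the at most $rd_1$ examples that define $h_1,\ldots,h_r$, and one example representing each piece.

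There are $O(\sqrt{\log m}\log\log m)$ additional examples. For each of them in turn, the new side information gives its position in the kept subsequence and says whether it also belongs to $S'$. This takes $O(\log\log m)$ bits per additional example. We also encode $r$ and the length of $\mathbf b$. The reconstruction computes $h_1,\ldots,h_r$, recovers $\mathbf b$ and $S'$, and applies the given scheme. \qed

\section{Proof of Theorem~\ref{t:uniform}}\label{a:uniform}

Let $S$ be a realizable sample of length $m$. For a distribution $\nu$ on its examples, let $e(\nu,z)$ be the probability that $\A$ errs on $z$ when trained on $d_1$ draws from $\nu$. By Theorem~\ref{t:learner}, the average $\bar e(\nu)=\E_{z\sim\nu}e(\nu,z)$ is at most $1/4$.

Put $f(\nu,z)=(e(\nu,z)-\bar e(\nu))_+$. As in Nash's proof of the existence of equilibria~\cite{Nash}, take a fixed point of the continuous map
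\[
\nu\mapsto\frac{\nu+f(\nu,\cdot)}{1+\sum_zf(\nu,z)}.
\]
At the fixed point, $f(\nu,z)=\nu(z)\sum_{z'}f(\nu,z')$ for all $z$. Some $z$ in the support of $\nu$ has $f(\nu,z)=0$, so $f(\nu,\cdot)$ vanishes. Hence $e(\nu,z)\le1/4$ for every example $z$ of $S$.

Draw $d_1R$ independent examples from $\nu$, where $R=\lceil8\ln(2+m/d)\rceil$. Run $\A$ on every ordered $d_1$-tuple of distinct draws. For fixed $z$, the fraction of runs that err on $z$ is a $U$-statistic of order $d_1$, with a kernel in $[0,1]$ and mean at most $1/4$. By Hoeffding's inequality for $U$-statistics~\cite{Hoeffding}, it exceeds its mean by $t$ or more with probability at most $e^{-2Rt^2}$. So the expected number of examples on which at least half of the runs err is at most $me^{-R/8}\le d$.

Fix an outcome with at most $d$ such examples. Keep them together with the drawn examples, and write in unary the number of times each kept example was drawn. The reconstruction returns the kept label at a kept point, and the plurality vote of the runs elsewhere. This vote depends only on the multiset of draws. The size is $O(d_1R+d)=O(d\log(2+m/d))$. \qed

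\end{document}
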